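# Generalized quasi-variational inequalities: The limits of perturbed dual solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Morgan–Romaniello dual of a generalized quasi-variational inequality in $\mathbb R^k$ with finitely many inequality constraints. We show that their stability theorem needs an additional hypothesis, and that two of its hypotheses then become superfluous. We next replace its conclusion by a necessary and sufficient condition. Let the operators be upper semicontinuous with nonempty compact convex values, let the constraint functions be continuous and convex in their second variable, and let the perturbations range over this class. We determine exactly which sets are Painlevé–Kuratowski limits of the perturbed Kuhn–Tucker sets and of the perturbed dual solution sets. The answer involves a topological degree and a linear restriction on multipliers with more than $k$ positive coordinates. No constraint qualification or monotonicity is assumed.

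*Keywords:* Generalized quasi-variational inequality; Dual problem; Generalized Kuhn–Tucker conditions; Set convergence; Topological degree

## 1. Introduction

Let $X=\mathbb R^k$, let $T$ be a set-valued operator from $X$ to $X$, and let $F=(f_1,\dots,f_m)$, $m\ge1$, satisfy the following assumption:

(H) for all $x$ and $j$, the function $f_j(x,\cdot):X\to\mathbb R\cup\{+\infty\}$ is convex and is finite near $x$.

With $K(x)=\{y\mid f_j(x,y)\le0,\ j=1,\dots,m\}$, the primal problem is

$$(VP)\qquad\text{find } x\in K(x),\ x^*\in T(x)\ \text{ with }\ \langle x^*,y-x\rangle\ge0\ \text{ for all } y\in K(x).$$

Put $g_j(x)=f_j(x,x)$, and let $A_j(x)$ be the subdifferential of $f_j(x,\cdot)$ at $x$, a nonempty compact convex set. We also write $g_0=0$ and $A_0=T$. Morgan and Romaniello [1], extending the scheme of [3], associated with $(VP)$ the dual problem

$$(DVP)\qquad\text{find } u\in\mathbb R^m_+,\ d\in G(u)\ \text{ with }\ \langle d,v-u\rangle\ge0\ \text{ for all } v\in\mathbb R^m_+,$$

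where $G(u)=\{-F(x,x)\mid 0\in T(x)+\sum_{j=1}^m u_jA_j(x)\}$. The corresponding generalized Kuhn–Tucker conditions are

$$(KT)\qquad u_j\ge0,\quad g_j(x)\le0,\quad u_jg_j(x)=0\quad(1\le j\le m),\qquad 0\in T(x)+\sum_{j=1}^m u_jA_j(x).$$

Let $Z$ be the set of pairs $(x,u)$ satisfying $(KT)$, and let $\pi(x,u)=u$. By the definitions, the set of dual solutions is $D=\pi(Z)$. Let $B=\{x\mid x\in K(x)\}$. For perturbed problems $(T_n,F_n)$ satisfying (H), we use the notation $g_j^n,A_j^n,Z_n,D_n,B_n$.

Theorem 4 of [2] asserts that if $u_n\in D_n$ and $u_n\to u$, then $u\in D$, under these hypotheses:

- (i) $(T_n)$, or the subdifferentials of the constraints, are uniformly bounded;
- (ii) $\operatorname{Limsup}\operatorname{graph}T_n\subseteq\operatorname{graph}T$;
- (iii) every sequence $x_n\in B_n$ has a cluster point;
- (iv) the functions $g_j^n$ and $g_j$ are convex and real valued;
- (v) $g_j^n$ epiconverges to $g_j$ for every $j$.

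The purpose of this paper is to find exactly what the limits of $(Z_n)$ and $(D_n)$ can be. We use the following convergence conditions, for $1\le j\le m$:

- (C1) $\operatorname{Limsup}\operatorname{graph}T_n\subseteq\operatorname{graph}T$;
- (C2) $\liminf g_j^n(x_n)\ge g_j(x)$ whenever $x_n\to x$;
- (C3) whenever $x_n\to x$ and $y\in X$, there are $y_n\to y$ with $\limsup f_j^n(x_n,y_n)\le f_j(x,y)$.

A problem is *regular* if $T$ is upper semicontinuous with nonempty compact convex values and $F$ is real valued and continuous. A *regular perturbation* of it is a sequence of regular problems satisfying (C1)–(C3), with $(T_n)$ uniformly bounded on bounded sets.

Section 2 shows that [2, Theorem 4] fails as printed. It holds once (C3) is added, and (i) and (iv) can then be removed. Section 3 contains the main result, Theorem 9. For a regular problem, a closed set is the limit of $(Z_n)$ for some regular perturbation if and only if:

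- it is contained in $Z$;
- it meets every compact, relatively open subset of $Z$ of nonzero index;
- it is a union of certain polyhedra, called $Z$-slices, which have positive dimension at multipliers with more than $k$ positive coordinates.

The theorem also gives all limits of $(D_n)$, with and without boundedness of the feasible sets. Section 4 applies the necessary conditions to pseudo-games. The sufficiency statements concern the whole class of regular perturbations. We do not claim them for the smaller classes in which (iv), or a game structure, is preserved.

Convergence of multipliers was studied in [4] for convex programs and in [5] for an augmented Lagrangian method for quasi-variational inequalities. Upper stability of primal solutions, and the general failure of lower stability, are treated in [6]; see [7] for recent results on games. Gowda and Pang [8] derived sufficient stability conditions from degree theory, and Tang and Zhang [9] characterized local Lipschitz properties of Kuhn–Tucker points of smooth games.

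The closest precedents for the topological part of Theorem 9 are O'Neill's theorem on the fixed points of nearby maps [10] and its version for finite games [11]. We borrow from them the use of Hopf's theorem followed by a positive rescaling. Inequality (4) below is modelled on the direction-finding subproblem of [12]. The slice condition has no counterpart in [10,11]. Because of it, the index alone does not determine the dual limits (Example 11).

## 2. Stability of the dual problem

The set $\operatorname{Liminf}C_n$ consists of the limits of sequences $c_n\in C_n$, defined for large $n$, and $\operatorname{Limsup}C_n$ consists of the limits along subsequences. When they coincide we write $\operatorname{Lim}C_n$; this set may be empty. Every sequence of sets in a Euclidean space has a subsequence converging in this sense [13, Theorem 4.18].

Hypotheses (iv) and (v) concern only the diagonal values of the constraints, which do not determine the sets $A_j(x)$.

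**Example 1.** Let $k=m=1$, $T_n=T\equiv\{-1\}$, and

$$f_1(x,y)=x^2-1+(y-x),\qquad f_1^n(x,y)=x^2-1+2(y-x).$$

Then $g_1^n(x)=g_1(x)=x^2-1$ and $B_n=[-1,1]$, so (i)–(v) hold. However, $D_n=\{1/2\}$ and $D=\{1\}$.

The next lemma is a one-sided form of Attouch's theorem on subdifferentials [14]. It also applies along subsequences, since a subsequence converging to $x$ can be completed by terms equal to $x$.

**Lemma 2.** *Assume (C2) and (C3). Let $1\le j\le m$, $x_n\to x$ and $a_n\in A_j^n(x_n)$. Then $(a_n)$ is bounded, its cluster points belong to $A_j(x)$, and $g_j^n(x_n)\to g_j(x)$.*

**Proof.** Given $y$, take $y_n$ from (C3). We have

$$\langle a_n,y_n-x_n\rangle\le f_j^n(x_n,y_n)-g_j^n(x_n),\tag{1}$$

and the upper limit of the right side is at most $f_j(x,y)-g_j(x)$. Suppose that $|a_n|\to\infty$ and $a_n/|a_n|\to v$ along a subsequence. Choose $y=x+\tau v$, with $\tau>0$ so small that $f_j(x,y)$ is finite. The left side of (1) then tends to $+\infty$ along this subsequence, a contradiction.

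Thus $(a_n)$ is bounded, and (1) shows that its cluster points belong to $A_j(x)$. For $y=x$, (1) gives $\limsup g_j^n(x_n)\le g_j(x)$. Together with (C2), this proves the last assertion. □

Let $u\in\mathbb R^m_+$ have support $J$, and let $\mathbb R^J\subseteq\mathbb R^m$ be the corresponding coordinate subspace. A *slice through $u$* is a set

$$\sigma=(u+L)\cap\mathbb R^m_+,\qquad L\text{ a subspace of }\mathbb R^J,\quad\dim L=\max\{|J|-k,0\}.$$

If $(x,u)\in Z$, we call $\{x\}\times\sigma$ a *$Z$-slice through $(x,u)$* when there are $a_j\in A_j(x)$, $0\le j\le m$, with

$$a_0+\sum_{j=1}^m u_ja_j=0,\qquad\sum_{j\in J}\ell_ja_j=0\quad\text{for all }\ell\in L.\tag{2}$$

Every $Z$-slice lies in $Z$. By a dimension count, there is one through every point of $Z$. A slice through $u$ equals $\{u\}$ if $|J|\le k$, and otherwise contains a nontrivial segment with midpoint $u$.

A set is *sliced* (respectively, *$Z$-sliced*) if it contains a slice (respectively, a $Z$-slice) through each of its points.

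**Theorem 3.** *Assume (C1)–(C3). Then:*

(a) *$\operatorname{Limsup}Z_n$ is a $Z$-sliced subset of $Z$;*

(b) *$\operatorname{Limsup}D_n$ is sliced;*

(c) *if $(x_n,u_n)\in Z_n$, $u_n\to u$ and $(x_n)$ has a cluster point, then $u\in D$. In particular, $\operatorname{Limsup}D_n\subseteq D$ if $\bigcup_nB_n$ is bounded.*

**Proof.** We pass to subsequences without relabelling. Let $(x_n,u_n)\in Z_n$ and $u_n\to u$. Choose $a_j^n\in A_j^n(x_n)$ with $a_0^n+\sum_{j\ge1}u_j^na_j^n=0$. Put $J=\operatorname{supp}u$ and $r=\max\{|J|-k,0\}$.

The kernel of $\ell\mapsto\sum_{j\in J}\ell_ja_j^n$ on $\mathbb R^J$ contains $r$ orthonormal vectors $\ell^{n,i}$. We may assume that they converge to orthonormal vectors $\ell^i$, spanning a subspace $L$.

Let $\ell=\sum c_i\ell^i$ satisfy $u+\ell\ge0$, and let $0<\theta<1$. The coordinates of $u+\theta\ell$ in $J$ are positive. Also $g_j^n(x_n)=0$ for $j\in J$ and large $n$. Hence

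$$\Big(x_n,\ u_n+\theta\sum_i c_i\ell^{n,i}\Big)\in Z_n\quad\text{for large }n.\tag{3}$$

Letting $n\to\infty$ and then $\theta\to1$ proves (b).

Suppose moreover that $x_n\to x$. By Lemma 2, we may assume that $a_j^n\to a_j\in A_j(x)$ and $g_j^n(x_n)\to g_j(x)$ for $j\ge1$. Then $a_0^n\to a_0=-\sum_{j\ge1}u_ja_j$, and $a_0\in T(x)$ by (C1). Therefore $(x,u)\in Z$ and (2) holds. Now (3) proves (a), and (c) follows from (a). □

**Remark 4.** Condition (C1) is (ii), condition (C2) is half of (v), and (iii) provides the cluster point in (c). The local finiteness in (H) follows from (iv) and the openness assumption of the duality theorem [2, Theorem 1]. The proof in [2] appeals to Attouch's theorem, which requires epiconvergence of the functions of the second variable, a property that includes (C3). Thus Theorem 3(c) repairs [2, Theorem 4] and dispenses with (i) and (iv).

## 3. Limits of the dual solutions and of the Kuhn–Tucker points

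From now on $(T,F)$ is regular. Let $\Delta$ be the simplex of probability vectors $(\mu_0,\dots,\mu_m)$, and set

$$\bar g=\max_{0\le j\le m}g_j,\qquad I(x)=\{j\mid g_j(x)=\bar g(x)\},\qquad H(x)=\operatorname{conv}\bigcup_{j\in I(x)}A_j(x).$$

Note that $0\in I(x)$ exactly when $x\in B$. The elements of $H(x)$ are the sums $\sum\mu_ja_j$ with $\mu\in\Delta$, $\operatorname{supp}\mu\subseteq I(x)$ and $a_j\in A_j(x)$.

For any regular perturbation, including the constant one, Lemma 2, (C1) and uniform boundedness give:

(L) if $x_n\to x$, $\mu^n\in\Delta$, $\operatorname{supp}\mu^n\subseteq I_n(x_n)$ and $a_j^n\in A_j^n(x_n)$, then along a subsequence $\mu^n\to\mu$ with $\operatorname{supp}\mu\subseteq I(x)$, and $a_j^n\to a_j\in A_j(x)$ for all $j$.

In particular, $H$ and the $A_j$ are upper semicontinuous with nonempty compact convex values. For such maps the degree $\deg(H,\Omega)$ at $0$ is defined when $\Omega$ is bounded and open and $0\notin H(\partial\Omega)$ [15]. It extends Brouwer's degree, has the excision property, and is invariant under homotopies of such maps without zeros on $\partial\Omega$. A nonzero degree implies a zero in $\Omega$.

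Let $S=\{x\mid0\in H(x)\}$. Let $S_0\subseteq S$ consist of the points where $0$ has a representation as above with $\mu_0=0$. Both sets are closed by (L).

Put $Z(x)=\{u\mid(x,u)\in Z\}$, a convex set. Taking $\mu$ proportional to $(1,u)$ shows that $Z(x)\ne\emptyset$ implies $x\in S$, and that $x\in S\setminus S_0$ implies $Z(x)\ne\emptyset$. The set $Z$ is closed by Theorem 3.

A *block* is a compact, relatively open subset of $Z$.

**Lemma 5.** *The blocks are exactly the sets $E=Z\cap(\Omega\times\mathbb R^m)$ with $\Omega$ bounded and open and $\partial\Omega\cap S=\Omega\cap S_0=\emptyset$. The integer $\operatorname{ind}E=\deg(H,\Omega)$ depends only on $E$.*

**Proof.** By (L), if $(x_n,u_n)\in Z$, $x_n\to x$ and $|u_n|\to\infty$, then $x\in S_0$. Hence a set of the stated form is bounded. It is also closed and relatively open.

Conversely, let $E$ be a block and $Q$ its projection on $X$. The fibres $Z(x)$ are connected, so $E=Z\cap(Q\times\mathbb R^m)$. Suppose $x\in Q\cap S_0$, with weights $\mu$ such that $\mu_0=0$. By convexity of the $A_j(x)$, the set $Z(x)$ contains a ray with direction $(\mu_1,\dots,\mu_m)$, which is impossible. Thus $Q\cap S_0=\emptyset$.

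Let $x_n\in S$ and $x_n\to x\in Q$. For large $n$ there are $u_n\in Z(x_n)$, and they are bounded by the first observation. All cluster points of $(x_n,u_n)$ lie in $E$, so $x_n\in Q$ eventually. Hence $Q$ is compact and open in $S$, and a small neighbourhood $\Omega$ of $Q$ has the required properties.

Every $\Omega$ representing $E$ satisfies $\Omega\cap S=Q$. The last assertion therefore follows by excision. □

**Proposition 6.** *If $E$ is a block of nonzero index, then $\operatorname{dist}(Z_n,E)\to0$ for every regular perturbation.*

**Proof.** Take $\Omega$ from Lemma 5. For large $n$, the homotopy $(1-\tau)H+\tau H_n$ has no zero on $\partial\Omega$. Otherwise (L) and the convexity of $H(x)$ would give a point of $S\cap\partial\Omega$.

Thus $\deg(H_n,\Omega)\ne0$, and there are $x_n\in\Omega$ with $0=\sum\mu_j^na_j^n\in H_n(x_n)$. Every subsequence has a further subsequence along which $x_n\to x$ and the conclusion of (L) holds. Then $x\in\Omega\cap S$, so $\mu_0>0$. For large $n$ in this subsequence, $u_j^n=\mu_j^n/\mu_0^n$ defines points $(x_n,u_n)\in Z_n$ converging to a point of $E$. □

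We call $Y$ *admissible* if it is a closed, $Z$-sliced subset of $Z$ which meets every block of nonzero index. For instance, $Z$ is admissible.

To realize admissible sets as limits, we use two classical facts.

*Selections* [16]. Let $\Gamma$ be a map on $X$ with nonempty convex values in a Euclidean space, such that $\{x\mid\xi\in\Gamma(x)\}$ is open for each $\xi$. Then $\Gamma$ has a continuous selection. Using cutoff functions, one can make it equal to a prescribed $\xi_p\in\Gamma(p)$ near each point $p$ of a finite set.

*Hopf's extension theorem.* Let $\Omega\subset X$ be bounded, open and connected, and let $h:\overline\Omega\to X$ be continuous and nonzero on $\partial\Omega$. If $\deg(h,\Omega)=0$, then $h|_{\partial\Omega}$ has a continuous extension to $\overline\Omega$ without zeros. (Apply [17, Chapter 5] to a smooth compact connected subdomain whose interior contains the zeros of $h$. The case $k=1$ is elementary.)

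**Lemma 7.** *Let $\Omega$ and $h$ be as above, with arbitrary degree, and let $P\subset\Omega$ be finite. If $P\ne\emptyset$ or $\deg(h,\Omega)=0$, then $h|_{\partial\Omega}$ has a continuous extension to $\overline\Omega$ whose zero set is $P$.*

**Proof.** We may assume that $P$ contains a point $p$. It suffices to find an extension vanishing only at $p$, and to multiply it by $\operatorname{dist}(\cdot,P)/(\operatorname{dist}(\cdot,P)+\operatorname{dist}(\cdot,\partial\Omega))$.

For $k=1$, take a piecewise affine extension. For $k\ge2$, take a closed ball $V\subset\Omega$ centred at $p$. On $V$, choose a continuous map of degree $\deg(h,\Omega)$ that is positively homogeneous about $p$ and has no other zero. Any continuous extension of this map and of $h|_{\partial\Omega}$ has degree zero on the connected set $\Omega\setminus V$. Apply Hopf's theorem there. □

**Proposition 8.** *Let $Y$ be admissible, and let $C\subseteq\mathbb R^m_+$ be closed and sliced, possibly empty. There is a regular perturbation with*

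$$\operatorname{Lim}Z_n=Y,\qquad\operatorname{Lim}D_n=C\cup\overline{\pi(Y)},$$

*such that $T_n$ is single valued and $F_n\to F$ uniformly on bounded sets. If $B$ is bounded and $C=\emptyset$, one can also make $\bigcup_nB_n$ bounded.*

**Proof.** Fix $n$, and put $R=n$ and $\eta=1/n$.

*Step 1: enlarged data.* Choose a continuous $\chi:X\to[0,1]$, equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge R+1$. For $0\le j\le m$, put

$$A_j^\eta(x)=\operatorname{conv}\bigcup_{|x'-x|<\eta}A_j(x')+\{z\mid|z|<\eta\}\quad\text{if }|x|\le R+1,$$

and $A_j^\eta(x)=X$ otherwise. Define

$$I^\eta(x)=\{j\mid\chi(x)(\bar g(x)-g_j(x))<\eta\},\qquad H^\eta(x)=\operatorname{conv}\bigcup_{j\in I^\eta(x)}A_j^\eta(x).$$

The sets $\{x\mid j\in I^\eta(x)\}$ are open. The maps $A_j^\eta$ and $H^\eta$ have convex values and open graphs, and $H\subseteq H^\eta$. Thus

$$O=\{x\mid |x|<R+3,\ 0\in H^\eta(x)\}$$

is open. It contains the shell $W=\{R+1<|x|<R+3\}$.

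Call a component $\Omega$ of $O$ *inner* if it misses $W$. On the boundary of an inner component we have $0\notin H^\eta(x)$, so $\deg(H,\Omega)$ is defined. Only finitely many inner components meet the compact set $S\cap\{|x|\le R+1\}$. Hence only finitely many have nonzero degree.

*Step 2: marked points.* A *mark* at $x$ is a pair $(\mu,b)$ with

$$\mu\in\Delta,\qquad\operatorname{supp}\mu\subseteq I^\eta(x),\qquad b_j\in A_j^\eta(x)\ \ (0\le j\le m),\qquad\sum\mu_jb_j=0.$$

It remains a mark at all nearby points. Its *trace* is empty if $\mu_0=0$, and otherwise is

$$\Big\{v\in\mathbb R^m_+\ \Big|\ \operatorname{supp}v\subseteq\operatorname{supp}\mu,\ \ b_0+\sum_{j\ge1}v_jb_j=0\Big\}.$$

Every point of $S_0\cup W$ has a mark with empty trace.

Let $\{x\}\times\sigma$ be a $Z$-slice through $(x,u)$, with $J,L,a_j$ as in (2). Since $\dim(\mathbb R^J/L)\le k$, injective linear maps are dense among the linear maps from $\mathbb R^J/L$ to $X$. So there are $b_j$ arbitrarily near $a_j$, $j\ge1$, such that the kernel of $\ell\mapsto\sum_{j\in J}\ell_jb_j$ on $\mathbb R^J$ is exactly $L$. Put $b_0=-\sum_{j\ge1}u_jb_j$, and take $\mu$ proportional to $(1,u)$. For $b$ close enough to $a$, this is a mark at $x$ with trace $\sigma$. At points of $W$ all indices and vectors are allowed, so there every slice is the trace of a mark.

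Choose finitely many marks as follows.

1. Through each point of a finite $\eta$-net of $Y\cap\{|(x,u)|\le R\}$, take a $Z$-slice contained in $Y$, and take its mark.
2. Through each point of a finite $\eta$-net of $C\cap\{|u|\le R\}$, take a slice contained in $C$, and take a mark in $W$ with this trace.
3. In each of the one or two components of $W$, take a mark with empty trace.
4. Let $\Omega$ be an inner component with $\deg(H,\Omega)\ne0$. If it meets $S_0$, take a mark in $\Omega$ with empty trace. Otherwise $Z\cap(\Omega\times\mathbb R^m)$ is a block of nonzero index, so it meets $Y$. Take the mark of a $Z$-slice contained in $Y$ through a common point.

Move the marks by less than $\eta$ to make their locations distinct. Keep each in its component of $O$, and keep those of types 2 and 3 in $W$. We obtain a finite set $P\subset O$, with marks $(\mu^p,b^p)$ and traces $\sigma_p$ for $p\in P$.

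*Step 3: a field with zero set $P$.* Take a continuous selection $h$ of $H^\eta$. As $H^\eta(x)=X$ for $|x|>R+1$, we may arrange that $h(x)=x$ for $|x|\ge R+2$. The zeros of $h$ form a compact subset of $O$. In particular, none lies on the boundary of a component of $O$.

On an inner component $\Omega$, the linear homotopy between $h$ and $H$ stays in $H^\eta$. Hence $\deg(h,\Omega)=\deg(H,\Omega)$. It follows that every component of $O$ either meets $P$ or has $\deg(h,\Omega)=0$.

Apply Lemma 7 on the finitely many components which meet $P\cup h^{-1}(0)$. This gives a continuous $\psi:X\to X$, equal to $h$ outside $O$, with zero set $P$.

The set $\{\alpha>0\mid\alpha\psi(x)\in H^\eta(x)\}$ is convex. It contains $1$ if $x\notin O$, and all small $\alpha$ if $x\in O$. The selection principle gives a positive continuous function $\alpha$ such that $e=\alpha\psi$ satisfies

$$e(x)\in H^\eta(x)\ \text{ for all }x,\qquad e^{-1}(0)=P.$$

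*Step 4: new first-order data.* The sets

$$\Big\{\mu\in\Delta\ \Big|\ \operatorname{supp}\mu\subseteq I^\eta(x),\ e(x)\in\sum_j\mu_jA_j^\eta(x)\Big\}$$

are nonempty and convex. A fixed $\mu$ remains in them when $x$ moves to a nearby $x'$: add $e(x')-e(x)$ to all the representing vectors. Choose a continuous selection $\mu(x)$, equal to $\mu^p$ near each $p\in P$.

A second application of the selection principle gives continuous $c_j(x)\in A_j^\eta(x)$ with $|\sum\mu_jc_j-e|<\eta$ and $c_j(p)=b_j^p$. Put $a_j=c_j+e-\sum_i\mu_ic_i$. Then

$$\sum_j\mu_ja_j=e,\qquad|a_j-c_j|<\eta,\qquad a_j(p)=b_j^p.$$

Let $M_j$ be the closure of $\{\mu_j>0\}$, and define

$$q_j=\min\{\chi g_j,\ \chi\bar g-\eta\}-\min\{\eta,\operatorname{dist}(\cdot,M_j)\},$$

with $\operatorname{dist}(\cdot,\emptyset)=+\infty$. Then $\chi g_j-2\eta\le q_j\le\chi g_j$. Moreover $q_j\le\chi\bar g-\eta$, with equality exactly on $M_j$, because $\chi(\bar g-g_j)\le\eta$ on $M_j$. Consequently every index in $\operatorname{supp}\mu(x)$ maximizes $q_j(x)$. At $p\in P$, the maximizing indices are exactly those in $\operatorname{supp}\mu^p$.

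Set

$$\kappa=\frac{\eta}{1+|e|\max_j|a_j|},\qquad r_j=q_j+\kappa\langle a_j,e\rangle,\qquad g_j^n=r_j-r_0.$$

These functions are continuous, and $|g_j^n-\chi g_j|\le4\eta$. Finally, define $T_n(x)=\{a_0(x)\}$ and, for $j\ge1$,

$$f_j^n(x,y)=\max\big\{g_j^n(x)+\langle a_j(x),y-x\rangle,\ \ f_j(x,y)-|g_j(x)-g_j^n(x)|-\eta\big\}.$$

This problem is regular. For $y$ near $x$ the first entry is the larger. Hence $f_j^n(x,x)=g_j^n(x)$ and $A_j^n(x)=\{a_j(x)\}$.

*Step 5: the Kuhn–Tucker points.* Let $(x,v)\in Z_n$, and let $\nu\in\Delta$ be proportional to $(1,v)$. Then $\sum\nu_ja_j(x)=0$, and $\nu$ is supported on indices maximizing $r_j(x)$. Since $\mu(x)$ is supported on indices maximizing $q_j(x)$, at the point $x$ we have

$$0\le\sum_j(\nu_j-\mu_j)r_j=\sum_j(\nu_j-\mu_j)q_j-\kappa|e|^2\le-\kappa|e|^2.\tag{4}$$

Thus $x\in P$.

At $p\in P$ we have $r_j(p)=q_j(p)$. If $\mu_0^p=0$, some $g_j^n(p)$ is positive, so $p$ is infeasible. If $\mu_0^p>0$, then $p$ is feasible, and its active constraints are exactly those $j\ge1$ in $\operatorname{supp}\mu^p$. Therefore

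$$Z_n=\bigcup_{p\in P}\{p\}\times\sigma_p.\tag{5}$$

*Step 6: passage to the limit.* Let $x_n\to x$, and write $a_j^n$ for the function $a_j$ constructed at stage $n$. Upper semicontinuity and convexity give $\operatorname{dist}(a_j^n(x_n),A_j(x))\to0$. This yields (C1). Uniform boundedness of $(T_n)$ on bounded sets follows from the formula for $A_0^\eta$ and the continuity of each $a_0^n$.

If also $y_n\to y$, the second entry defining $f_j^n(x_n,y_n)$ tends to $f_j(x,y)$. The upper limit of the first entry is at most

$$g_j(x)+\max_{a\in A_j(x)}\langle a,y-x\rangle\le f_j(x,y).$$

So $F_n\to F$ uniformly on bounded sets, and (C2) and (C3) hold.

Each nonempty term of (5) either lies within $\eta$ of $Y$ and has $\sigma_p\subseteq\pi(Y)$, or has $|p|>R+1$ and $\sigma_p\subseteq C$. Together with the choice of the nets, this gives both asserted limits.

Suppose now that $C=\emptyset$ and $B\subseteq\{|x|<\rho-1\}$. Then all Kuhn–Tucker points in (5) have $|p|<\rho$. Add to every $f_j^n(x,y)$ the function

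$$\beta_n(x)=5\eta\min\{1,\max\{|x|-\rho,0\}\},$$

which tends to zero uniformly. At a point with $|x|\ge\rho$, some $j\ge1$ attains $\bar g(x)>0$. The new diagonal value for this $j$ is at least $\chi\bar g-4\eta+\beta_n$. This is positive for $|x|\ge\rho+1$. For large $n$ it is also positive on $\rho\le|x|\le\rho+1$, by compactness. Thus, for large $n$, $B_n\subseteq\{|x|<\rho\}$ and (5) is unchanged. Discard the first terms of the sequence. □

We can now prove the main result.

**Theorem 9.** *Let $(T,F)$ be a regular problem.*

(1) *A set $Y$ equals $\operatorname{Lim}Z_n$ for some regular perturbation if and only if $Y$ is admissible.*

(2) *Let $B$ be bounded. A set $C$ equals $\operatorname{Lim}D_n$ for some regular perturbation with $\bigcup_nB_n$ bounded if and only if $C=\pi(Y)$ for an admissible set $Y$.*

(3) *Without any boundedness assumption, a set $C\subseteq\mathbb R^m_+$ equals $\operatorname{Lim}D_n$ for some regular perturbation if and only if it is closed, is sliced, and contains $\pi(Y)$ for an admissible set $Y$.*

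*In each case the perturbation can be chosen with $T_n$ single valued and $F_n\to F$ uniformly on bounded sets.*

**Proof.** Sufficiency follows from Proposition 8. For (2), note that $\pi(Y)$ is closed, since $Y$ is closed and its projection on $X$ is bounded.

Necessity in (1) follows from Theorem 3(a) and Proposition 6. If $C=\operatorname{Lim}D_n$, pass to a subsequence along which $Z_n$ converges. Its limit $Y$ is admissible by (1), and $\pi(Y)\subseteq C$. Equality holds when $\bigcup_nB_n$ is bounded. Finally, $C$ is closed, and it is sliced by Theorem 3(b). □

By (3), the whole orthant $\mathbb R^m_+$ is always a limit of perturbed dual solution sets. So a restriction such as (iii) cannot simply be omitted from the upper stability theorem. Theorem 9 also settles when the dual solution sets converge to $D$.

**Corollary 10.** *Let $(T,F)$ be regular.*

(1) *A point $u$ belongs to $\operatorname{Liminf}D_n$ for every regular perturbation if and only if each neighbourhood of $u$ contains $\pi(E)$ for some block $E$ of nonzero index. Such a point has at most $k$ positive coordinates.*

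(2) *Let $B$ be bounded. Then $\operatorname{Lim}D_n=D$ for every regular perturbation with $\bigcup_nB_n$ bounded if and only if each open set meeting $D$ contains $\pi(E)$ for some block $E$ of nonzero index.*

**Proof.** Sufficiency follows from Proposition 6 and, for (2), Theorem 3(c).

Given $u$ and a nonempty block $E$, choose $(x,v)\in E$ maximizing the Euclidean distance $|v-u|$. Then $|\operatorname{supp}v|\le k$. Otherwise a $Z$-slice would give a nontrivial segment in $E$ with midpoint $(x,v)$, contradicting maximality. As vectors with at most $k$ nonzero coordinates form a closed set, the condition in (1) implies $|\operatorname{supp}u|\le k$.

Suppose that the open ball of radius $\varepsilon$ about $u$ contains no set $\pi(E)$ with $\operatorname{ind}E\ne0$. By the preceding paragraph,

$$Y=\{(x,v)\in Z\mid|v-u|\ge\varepsilon,\ |\operatorname{supp}v|\le k\}$$

meets every block of nonzero index. It is closed, and each of its points is a $Z$-slice. Hence $Y$ is admissible. Proposition 8 with $C=\emptyset$ gives a perturbation for which $u\notin\operatorname{Lim}D_n$, with $\bigcup_nB_n$ bounded if $B$ is bounded. This proves necessity in both parts. □

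The following problems have the same dual solution set and the same index, but different dual limits.

**Example 11.** Fix a unit vector $\omega\in\mathbb R^k$. Let $m=3$, $T\equiv\{-\omega\}$ and $f_j(x,y)=(|y|^2-1)/2$ for $j=1,2,3$. Then $Z=\{\omega\}\times D$, where $D$ is the triangle $\{u\in\mathbb R^3_+\mid u_1+u_2+u_3=1\}$.

The only nonempty block is $Z$. Its index is $1$, because $H(x)=\{x\}$ for $|x|>1$. By Theorem 9(2), the limits of $(D_n)$ under regular perturbations with $\bigcup_nB_n$ bounded are exactly:

- for $k=1$, the nonempty unions of closed faces of $D$;
- for $k=2$, the nonempty closed subsets of $D$ that contain a full chord of $D$ through each of their points lying in the relative interior of $D$;
- for $k\ge3$, all nonempty closed subsets of $D$.

## 4. Application to Social Nash Equilibria

Write $x=(x_1,\dots,x_N)\in\mathbb R^k$. Player $i$ minimizes a continuous cost $\varphi_i$, convex in $x_i$. Each constraint $c_j(x)\le0$ belongs to one player $i(j)$, and $c_j$ is continuous and convex in $x_{i(j)}$. Put

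$$T(x)=\prod_i\partial_{x_i}\varphi_i(x),\qquad f_j(x,y)=c_j(y_{i(j)},x_{-i(j)}).$$

If $(x,u)\in Z$, each $x_i$ satisfies the Kuhn–Tucker conditions of player $i$'s convex problem. Thus $x$ is a Social Nash Equilibrium with shadow prices $u$.

**Proposition 12.** *Consider pseudo-games of this form, with the same assignment of constraints, whose costs and constraints converge to $\varphi_i$ and $c_j$ uniformly on bounded sets. Then $\operatorname{Limsup}Z_n$ is admissible, and every isolated point of $\operatorname{Limsup}D_n$ has at most $k$ positive coordinates.*

*Suppose also that $B$ is bounded and that some $\bar y$ satisfies $f_j(x,\bar y)<0$ for all $x$ and $j$. Then, for large $n$, the perturbed games have equilibria with shadow prices whose distance from $Z$ tends to zero.*

**Proof.** The set $T(x)$ is the subdifferential at $y=x$ of $y\mapsto\sum_i\varphi_i(y_i,x_{-i})$. Lemma 2, applied to these functions, shows that we have a regular perturbation of a regular problem. The first two assertions follow from Theorem 3 and Proposition 6.

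For the last one, let $j\in I(x)\setminus\{0\}$ and $a\in A_j(x)$. Then

$$\langle a,x-\bar y\rangle\ge g_j(x)-f_j(x,\bar y)>0.$$

Hence $S_0=\emptyset$ and $S\subseteq B$. On the boundary of a large ball, $H$ is linearly homotopic to $x\mapsto x-\bar y$ without zeros. So $Z$ is a block of index $1$, and Proposition 6 applies. □

## References

[1] J. Morgan, M. Romaniello, Generalized quasi-variational inequalities and duality, J. Inequal. Pure Appl. Math. 4 (2) (2003), Article 28.

[2] J. Morgan, M. Romaniello, Generalized quasi-variational inequalities: Duality under perturbations, J. Math. Anal. Appl. 324 (2006) 773–784.

[3] A. Auslender, M. Teboulle, Lagrangian duality and related multiplier methods for variational inequality problems, SIAM J. Optim. 10 (2000) 1097–1115.

[4] K. Back, Convergence of Lagrange multipliers and dual variables for convex optimization problems, Math. Oper. Res. 13 (1988) 74–79.

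[5] C. Kanzow, D. Steck, Quasi-variational inequalities in Banach spaces: Theory and augmented Lagrangian methods, arXiv:1810.00406.

[6] M.B. Lignola, J. Morgan, Stability in regularized quasi-variational settings, J. Convex Anal. 19 (2012) 1091–1107.

[7] J. Cotrina, R. Fierro, R. López, Sequential stability of the value function and the solution mapping in Berge's maximum theorem via variational convergence, arXiv:2608.25789.

[8] M.S. Gowda, J.-S. Pang, Stability analysis of variational inequalities and nonlinear complementarity problems, via the mixed linear complementarity problem and degree theory, Math. Oper. Res. 19 (1994) 831–879.

[9] L. Tang, L. Zhang, Stability of Lagrangian generalized Nash equilibriums, arXiv:2605.07173.

[10] B. O'Neill, Essential sets and fixed points, Amer. J. Math. 75 (1953) 497–509.

[11] S. Govindan, R. Laraki, L. Pahl, O'Neill's theorem for games, arXiv:2312.03392.

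[12] O. Pironneau, E. Polak, On the rate of convergence of certain methods of centers, Math. Program. 2 (1972) 230–257.

[13] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, 1998.

[14] H. Attouch, Variational Convergence for Functions and Operators, Pitman, 1984.

[15] T.-W. Ma, Topological degrees of set-valued compact fields in locally convex spaces, Dissertationes Math. 92 (1972).

[16] N.C. Yannelis, N.D. Prabhakar, Existence of maximal elements and equilibria in linear topological spaces, J. Math. Econom. 12 (1983) 233–245.

[17] M.W. Hirsch, Differential Topology, Springer, 1976.
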